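# Dimension-free coverings of thin non-parametric probability boxes for networks of bounded depth and spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability box (p-box) describes an input whose distribution is only known to lie between two bounds. Chwiałkowski, Goubault and Putot [7] propagate p-boxes through ReLU networks by sampling from a covering of each input. Their method needs a number of distributions exponential in the input dimension $n$, and its non-parametric coverings are too large to build.

We show that the dimension can be replaced by the total epistemic uncertainty. Suppose the inputs are independent and each p-box lies within $\delta$ of a regular distribution, for instance a log-concave one of unit variance. Let $R=\max(1,\delta\sqrt n)$, and let $L$ be the product of the spectral norms of the layers. With high probability, we construct $O(e^{KR^2})$ admissible input distributions whose outputs cover all admissible outputs within $\eta LR$ in Wasserstein distance. The constant $K$ is very large, but depends only on $\eta$, the depth and the number of outputs. This gives bounds on property satisfaction that hold with prescribed confidence and are tight up to a margin. The key step shows that such a network is sensitive to only a fixed number of local averages of each quantile function.

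Under Gap-ETH, the exponent $R^2$ is optimal. For suitable fixed depth, $L$ and $R$, the conservative random-set bound on the mean output is NP-hard to approximate, although the exact bound has a randomised polynomial-time approximation scheme.

**Keywords:** Probability boxes · Neural network verification · Approximation schemes.

## 1 Introduction

A neural network that is safe on its intended inputs may fail once they are perturbed. Deterministic verification asks whether some perturbation in a given set causes a failure. Probabilistic verification, as in [22], asks how likely a failure is under a given noise distribution. That distribution is often uncertain itself. A p-box [12] records this by bounding its cumulative distribution function (CDF) from both sides. One then wants the extreme failure probabilities over all distributions between the bounds.

Set-based methods, developed by Goubault and Putot [14] and extended to dependent inputs in [20], propagate products of focal intervals. They are sound but conservative, and the number of products is exponential in $n$. Propagating Wasserstein balls [13] also gives outer bounds.

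The sampling method of [7] covers each p-box by finitely many distributions and propagates every combination. It converges to the exact output set, but uses at least $2^n$ distributions as soon as each input needs two. Its authors ask for a way to handle non-parametric p-boxes and larger dimensions, and for guaranteed bounds on property satisfaction. General tools do not remove the difficulty. Choosing a distribution in each p-box amounts to choosing strategies in an $n$-player free game, and subsampling theorems for such games [1,5] still leave a search exponential in $n$.

We answer these three questions, at the level of asymptotic complexity, for networks of bounded depth and independent p-boxes close to regular distributions. If the p-boxes have radius $\delta$, the cost at precision $\eta LR$ is governed by $R=\max(1,\delta\sqrt n)$. For bounded $R$, the number of passes through the network depends on neither the dimension nor the width.

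Two examples explain this regime. Take the p-box between $N(-\delta,1)$ and $N(\delta,1)$ at every input, with $\delta=R/\sqrt n$.

- For $f(x)=n^{-1/2}\sum_i x_i$, the exact bounds on $\mathbb P(f\le 0)$ are $[\Phi(-R),\Phi(R)]$. Epistemic uncertainty thus matters at constant $R$, and makes the bounds vacuous for large $R$.
- For $f(x)=n^{-1/2}\sum_i|x_i|$, varying the Gaussian means changes $\mathbb Ef$ by at most $R^2/\sqrt n$. The admissible inputs $Z_i+\delta\operatorname{sign}Z_i$, with $Z_i\sim N(0,1)$, raise it by $R$. Parametric coverings therefore miss a leading-order effect.

Our main new ingredient is Theorem 2, which reduces each non-parametric p-box to a fixed number of parameters. It rests on a bound for the weight of the neurons that lie near their threshold. Bounds of this kind are standard for random weights [2], whereas ours holds for arbitrary weights. Its proof uses an elementary variant of the theorem of Bourdaud and Meyer [6] that $u\mapsto|u|$ is bounded on $H^s$ for $0\le s<3/2$. Comparing a function with its own gradient follows Kane's treatment of polynomials [15].

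We search the remaining parameters using sampled gradients, in the spirit of active subspaces [8]. The analysis combines online gradient descent [23], evaluation at a random point of a segment [10], and a change of measure.

### 1.1 Notation

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For functions on $(0,1)$, $\|\cdot\|_p$ is the $L^p$ norm.
- $W_1$ is the Wasserstein-1 distance for the norm $\|\cdot\|_\infty$ on $\mathbb R^m$. It bounds the $L^1$ distance between the CDFs of each marginal.
- $\mathbf U=(U_1,\dots,U_n)$ is uniform on $(0,1)^n$, and $\Phi$ is the standard normal CDF.

## 2 Problem Statement

A network $f:\mathbb R^n\to\mathbb R^m$ with $D\ge1$ hidden layers is given by
$$h_0(x)=x,\quad z_\ell=M_\ell h_{\ell-1}+b_\ell,\quad h_{\ell,j}=\max(z_{\ell,j},\,\alpha_{\ell,j}z_{\ell,j}),\quad f=z_{D+1},$$
with $\alpha_{\ell,j}\in[-1,1]$. This includes ReLU, leaky ReLU, the identity and the absolute value. Widths and biases are arbitrary. We put
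$$L=\prod_{\ell=1}^{D+1}\|M_\ell\|>0 .$$
By positive homogeneity, $f/L$ is a network with all $\|M_\ell\|=1$. We call such a network *normalised*.

Input $i$ has a p-box $\mathcal X_i$, consisting of all distributions whose quantile function lies between two quantile functions $\underline q_i\le\overline q_i$. A random vector $\mathbf X$ is *admissible* if its coordinates are independent and $X_i\in\mathcal X_i$ for every $i$.

**Definition 1 (Radius).** *A distribution is* regular *if it has a density $p\le1$ whose level sets $\{p>h\}$ are intervals, and its fourth central moment is at most $81$. The p-box $\mathcal X_i$ has* radius at most $\delta$ *if*
$$q_i-\delta\le\underline q_i\le\overline q_i\le q_i+\delta$$
*for the quantile function $q_i$ of a given regular distribution, called* nominal. *The p-box with bounds exactly $q_i\pm\delta$ is a* band.

Every log-concave distribution of variance one is regular, since its density is at most $1$ and $\mathbb P(|Z-\mathbb EZ|>t)\le e^{1-t}$ [16]. Rescaling the inputs to this normalisation only changes $M_1$. Admissible distributions need not be regular, and may be discrete.

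Throughout, all p-boxes have radius at most $\delta$, and $R=\delta\sqrt n$. Enlarging $\delta$ if necessary, we assume $R\ge1$. We study the two problems of [7], the first in a stronger, joint form.

**P1** Find a finite list of admissible inputs such that every admissible $\mathbf X$ has a listed $\hat{\mathbf X}$ with $W_1(f(\mathbf X),f(\hat{\mathbf X}))\le\varepsilon$. We call this an *$\varepsilon$-covering*.

**P2** Bound the probability of a linear safety property over all admissible inputs.

In upper bounds, real arithmetic and uniform or Gaussian draws have unit cost. So do evaluations of the nominal densities, their level sets and CDFs, and the quantile functions and their integrals.

## 3 Preliminaries

### 3.1 Selections and profiles

A *selection* is a family of measurable functions $x_i$ on $(0,1)$ with $\underline q_i\le x_i\le\overline q_i$. The vector $(x_i(U_i))_i$ is then admissible, whether or not the $x_i$ are monotone. Every admissible distribution arises in this way, from its quantile functions.

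Split $(0,1)$ into $B$ equal *cells*, and let $c(u)\in[B]$ be the cell containing $u$.

**Definition 2 (Profile).** *The* profile *of a selection is the array $\theta\in\mathbb R^{n\times B}$ in which $\theta_{i,c}$ is the average of $x_i-q_i$ on cell $c$.*

The profiles form a box $\Theta\subseteq[-\delta,\delta]^{n\times B}$, whose extreme corners are the profiles of $\underline q$ and $\overline q$. Indeed, each point of this box is obtained by taking a suitable convex combination of $\underline q_i$ and $\overline q_i$ on each cell. We write $\hat{\mathbf X}^\theta$ for the resulting admissible input. We also use the vector $\mathbf X^\theta$, not necessarily admissible, with coordinates
$$X_i^\theta=q_i(U_i)+\theta_{i,c(U_i)} .$$

### 3.2 Sampling from the nominal distributions

A *seed* for a regular density $p$ is a pair $(A,I)$ drawn as in slice sampling [18]. Draw $A\sim p$, draw $H$ uniformly in $(0,p(A))$, and let $I$ be the closure of $\{p>H\}$.

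Let $\phi_I:\mathbb R\to I$ be the folding map, which is the identity on $I$ and is symmetric about both endpoints of $I$. It is piecewise affine with slopes $\pm1$. All lemmas are proved in Appendix A.

**Lemma 1 (Folding).** *Given $I$, the point $A$ is uniform on $I$, and $\mathbb E[1/|I|]\le1$. If $t\in\mathbb R$ and $\epsilon$ is an independent uniform sign, then $\phi_I(A+\epsilon t)$ has density $p$, and $\epsilon\phi_I'(A+\epsilon t)$ is a uniform sign independent of it.*

In particular, $\phi_I(A+\tau\xi)$ has density $p$ for any $\tau>0$ and an independent $\xi\sim N(0,1)$. The *cell of a seed* for input $i$ is $c_i=c(F_i(A_i))$, where $F_i$ is the nominal CDF.

### 3.3 Gradient-based sampling from p-boxes

Algorithm 1 draws one profile $\theta$, and hence one admissible input $\hat{\mathbf X}^\theta$.

> **Algorithm 1: Sampling a profile**
>
> **Input:** $f$, $\Theta$, a number of steps $T$, a noise level $\tau$.
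>
> Set $\gamma=2R\sqrt{B/T}$, and let $\theta^1$ be the centre of $\Theta$.
>
> **for** $t=1$ **to** $T$ **do**
> 1. For each $i$, draw a seed $(A_i,I_i)$, with cell $c_i$, and $\xi_i\sim N(0,1)$. Set $y_i=\phi_{I_i}(A_i+\tau\xi_i)$.
> 2. Draw $r\in[m]$ and $\epsilon\in\{\pm1\}$ uniformly.
> 3. Set $G^t_{i,c_i}=\epsilon L^{-1}\,\partial_if_r(y)\,\phi_{I_i}'(A_i+\tau\xi_i)$ for each $i$. The other entries of $G^t$ are zero.
> 4. Obtain $\theta^{t+1}$ by clipping $\theta^t+\gamma G^t$ entrywise to $\Theta$.
>
> **return** $\theta^t$ for a uniformly random $t\in[T]$.

**Complexity.** One run takes $T$ forward and backward passes and $O((T+B)n)$ further operations. Drawing a sample from $\hat{\mathbf X}^\theta$ then takes $O(n)$ operations.

## 4 Main theoretical results

**Theorem 1 (Dimension-free coverings).** *There is an absolute constant $C$ with the following property. Let $f$ be a network as in Section 2, with independent input p-boxes of radius at most $R/\sqrt n$, where $R\ge1$. For $\eta,\beta\in(0,1/2]$, put*
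$$K=\left(\frac{2^D\log(3m)}{\eta}\right)^{C}.$$
*A randomised algorithm produces at most $e^{KR^2}\log(1/\beta)$ admissible inputs which, with probability at least $1-\beta$, form an $\eta LR$-covering. Each costs at most $K$ passes through the network and $Kn$ further operations.*

The proof is completed in Section 5. Its core is that the profile almost determines the output.

**Theorem 2 (Networks see only the profile).** *Let $\mathbf X=(x_i(U_i))_i$ for a selection with profile $\theta$ on $B$ cells. Then*
$$\mathbb E\|f(\mathbf X)-f(\mathbf X^\theta)\|_\infty\le LR\left(12\cdot3^D\big(B^{-1/2}+\delta^2\big)^{1/44}+\sqrt{\frac{2\log(2m)}{n}}\right).$$

For $B$ fixed and $\delta\to0$, the distance $\|\mathbf X-\mathbf X^\theta\|$ can remain of order $R$. The theorem therefore does not follow from Lipschitz continuity.

Let $\Lambda_\ell(x)$ be the diagonal matrix whose $j$-th entry is $1$ if $z_{\ell,j}(x)\ge0$ and $\alpha_{\ell,j}$ otherwise. Put
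$$J_\ell(x)=M_\ell\Lambda_{\ell-1}(x)M_{\ell-1}\cdots\Lambda_1(x)M_1,$$
with rows $g_{\ell,j}(x)$. Outside finitely many hyperplanes, every pre-activation is locally affine and is either non-zero or locally zero. There, $J_\ell$ is the Jacobian of $z_\ell$.

In a normalised network, each of the $n$ columns of $J_\ell$ has norm at most one, so
$$\sum_j\|g_{\ell,j}(x)\|^2\le n. \tag{1}$$
The next lemma says that neurons near their threshold carry little of this sum.

**Lemma 2 (Neurons near their threshold).** *Let $f$ be normalised, and let $\mathbf Z$ have independent regular coordinates. For $\ell\in[D]$, an integer $k\ge0$ and $\lambda=32^{-k}$,*
$$\mathbb E\sum_j\|g_{\ell,j}(\mathbf Z)\|^2\,\mathbf 1\big\{|z_{\ell,j}(\mathbf Z)|\le\lambda\|g_{\ell,j}(\mathbf Z)\|\big\}\le6\cdot17^\ell\,2^{-k}n .$$

**Lemma 3 (Step approximation).** *Let $\Pi_B$ denote averaging over each of $B$ cells. If $x$ is non-decreasing on $(0,1)$ and $\|x-a\|_4\le\nu$ for some constant $a$, then $\|x-\Pi_Bx\|_2\le\nu B^{-1/4}$.*

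*Proof (of Theorem 2).* Normalise $f$, and put $\omega=B^{-1/2}+\delta^2$ and $e=\mathbf X-\mathbf X^\theta$. Since $\|e\|\le2R$, we may assume $\omega\le1$. Let $k\ge0$ be the largest integer with $\omega\le2^{-11k}$, and let $\lambda=32^{-k}$. Then
$$\lambda^{-2}\omega\le2^{-k}\le2\omega^{1/11}.$$

*A reference point.* Given $\mathbf U$, draw each $\bar U_i$ independently and uniformly in the cell of $U_i$. The vector $\mathbf Z=(q_i(\bar U_i))_i$ has the nominal product distribution. Given $\bar{\mathbf U}$, the $e_i$ are independent and centred, and each takes values in an interval of length $2\delta$.

By Lemma 3,
$$\mathbb E\big(q_i(U_i)-Z_i\big)^2=2\|q_i-\Pi_Bq_i\|_2^2\le18B^{-1/2}.$$
Both $X_i$ and $X_i^\theta$ are within $\delta$ of $q_i(U_i)$. Hence
$$\mathbb E\|\mathbf X-\mathbf Z\|^2+\mathbb E\|\mathbf X^\theta-\mathbf Z\|^2\le72\,\omega n. \tag{2}$$
From now on $\Lambda_\ell$, $J_\ell$ and $g_{\ell,j}$ are evaluated at $\mathbf Z$.

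*Unstable neurons have small weight.* Call a neuron stable if its pre-activations at $\mathbf X$, $\mathbf X^\theta$ and $\mathbf Z$ are all positive or all negative. Let $S_\ell$ be the set of unstable neurons in layer $\ell$. For $j\in S_\ell$,
$$z_{\ell,j}(\mathbf Z)^2\le\big(z_{\ell,j}(\mathbf X)-z_{\ell,j}(\mathbf Z)\big)^2+\big(z_{\ell,j}(\mathbf X^\theta)-z_{\ell,j}(\mathbf Z)\big)^2 .$$
Either $j$ is counted in Lemma 2, or $\lambda^2\|g_{\ell,j}\|^2$ is at most this right-hand side. Since $z_\ell$ is 1-Lipschitz, (2) gives
$$\mathbb E\sum_{j\in S_\ell}\|g_{\ell,j}\|^2\le(6\cdot17^D+72)\,2^{-k}n\le22\cdot17^D\omega^{1/11}n. \tag{3}$$

The set $S_\ell$ depends on $e$, so we separate the two using fourth moments. Conditional independence and $|e_i|\le2\delta$ give
$$\mathbb E\big[\langle g_{\ell,j},e\rangle^4\mid\bar{\mathbf U}\big]\le48\,\delta^4\|g_{\ell,j}\|^4 .$$
Omitting zero rows, Cauchy–Schwarz with (1) and (3) yields
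$$\begin{aligned}\mathbb E\sum_{j\in S_\ell}\langle g_{\ell,j},e\rangle^2&\le\Big(\mathbb E\sum_{j\in S_\ell}\|g_{\ell,j}\|^2\Big)^{1/2}\Big(\mathbb E\sum_j\frac{\langle g_{\ell,j},e\rangle^4}{\|g_{\ell,j}\|^2}\Big)^{1/2}\\&\le\big(1056\cdot17^D\omega^{1/11}\big)^{1/2}R^2 .\end{aligned}\tag{4}$$

*Linearisation at the reference point.* Put $\Delta_\ell=h_\ell(\mathbf X)-h_\ell(\mathbf X^\theta)$. Then $\Delta_\ell=\tilde\Lambda_\ell M_\ell\Delta_{\ell-1}$, where $\tilde\Lambda_\ell$ is a diagonal matrix of secant slopes. Its entries lie in $[-1,1]$ and can be taken to agree with those of $\Lambda_\ell$ outside $S_\ell$.

Let $v_0=e$ and $v_\ell=\Lambda_\ell M_\ell v_{\ell-1}$, so that $M_\ell v_{\ell-1}=J_\ell e$. We have
$$\Delta_\ell-v_\ell=\tilde\Lambda_\ell M_\ell(\Delta_{\ell-1}-v_{\ell-1})+(\tilde\Lambda_\ell-\Lambda_\ell)J_\ell e .$$
Since $\Delta_0=v_0$, it follows that
$$\|\Delta_D-v_D\|\le2\sum_{\ell=1}^D\Big(\sum_{j\in S_\ell}\langle g_{\ell,j},e\rangle^2\Big)^{1/2}.$$
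Apply Jensen's inequality and (4), using $1056^{1/4}<6$ and $D\,17^{D/4}\le3^D$. We obtain
$$\mathbb E\|f(\mathbf X)-f(\mathbf X^\theta)-J_{D+1}e\|\le12\cdot3^D\omega^{1/44}R .$$

*The linear term.* The rows of $J_{D+1}$ have norm at most one. By Hoeffding's lemma, given $\bar{\mathbf U}$, each coordinate of $J_{D+1}e$ is centred and sub-Gaussian with variance proxy $\delta^2$. Thus $\mathbb E\|J_{D+1}e\|_\infty\le\delta\sqrt{2\log(2m)}$. Adding the two estimates proves the theorem. □

## 5 Constructing coverings of p-boxes

The box $\Theta$ still has dimension $nB$, so we cannot enumerate it. To analyse Algorithm 1, take independent seeds and standard Gaussians, and define $\mathbf Y^\theta$ by
$$Y_i^\theta=\phi_{I_i}(A_i+\tau\xi_i+\theta_{i,c_i}).$$
The same random variables are used for all $\theta$.

**Lemma 4 (Gaussian surrogate).** *For every $\theta\in\Theta$,*
$$W_1(f(\mathbf X^\theta),f(\mathbf Y^\theta))\le2LR\sqrt{2\delta+2B\tau}.$$

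**Lemma 5 (Reaching a profile).** *Fix $\theta^*\in\Theta$. With probability at least*
$$\kappa=\tfrac14(2m)^{-2T}e^{-TR^2/\tau^2},$$
*Algorithm 1 returns a profile $\theta$ with $\mathbb E\|f(\mathbf Y^\theta)-f(\mathbf Y^{\theta^*})\|_\infty\le4LR\sqrt{B/T}$, where the expectation is taken with $\theta$ fixed.*

*Proof (of Theorem 1).* Normalise $f$ and set
$$\delta_0=\frac{1}{\sqrt{\log(3m)}}\Big(\frac{\eta}{500\cdot3^D}\Big)^{22}.$$

*Case $\delta\le\delta_0$.* Run Algorithm 1 with
$$B=\lceil\delta_0^{-4}\rceil,\qquad\tau=\delta_0/B,\qquad T=\lceil B(36/\eta)^2\rceil .$$
We have $B^{-1/2}+\delta^2\le2\delta_0^2$. Also $n^{-1/2}\le\delta_0$, because $R\ge1$. Each of the two terms in Theorem 2 is therefore at most $\eta R/40$. The bound of Lemma 4 is at most $4R\sqrt{\delta_0}\le\eta R/18$, and that of Lemma 5 is at most $\eta R/9$.

Let $\mathbf X$ be admissible, with profile $\theta^*$. Apply the triangle inequality to the outputs along the chain
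$$\mathbf X,\quad\mathbf X^{\theta^*},\quad\mathbf Y^{\theta^*},\quad\mathbf Y^{\theta},\quad\mathbf X^{\theta},\quad\hat{\mathbf X}^{\theta}.$$
With probability at least $\kappa$, a single run gives
$$W_1(f(\mathbf X),f(\hat{\mathbf X}^\theta))\le\Big(\frac2{20}+\frac2{18}+\frac19\Big)\eta R\le\frac{\eta R}3. \tag{5}$$

Consider a family of admissible inputs whose outputs are pairwise more than $2\eta R/3$ apart. Their events (5) are disjoint, so the family has at most $1/\kappa$ members. Fix a maximal such family.

After $N=\lceil\kappa^{-1}\log(1/(\kappa\beta))\rceil$ independent runs, with probability at least $1-\beta$, every member satisfies (5) for some run. By maximality, the runs then form an $\eta R$-covering. The quantities $B$, $T$ and $1/\tau$ are polynomial in $2^D\log(3m)/\eta$, which gives the stated size and cost.

*Case $\delta>\delta_0$.* Now $n<R^2/\delta_0^2$, and step-function coverings like those of [7] suffice. Take $B=\lceil(14/(\eta\delta_0))^4\rceil$. Let $x_i$ be an admissible quantile function and put $d_i=x_i-q_i$. Lemma 3, applied to $x_i$ and to $q_i$, gives
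$$\|d_i-\Pi_Bd_i\|_2\le(6+\delta)B^{-1/4}\le\eta\delta/2 .$$
Round the values of $\Pi_Bd_i$ to the nearest multiples of $\eta\delta$, add $q_i$, and clip to $[\underline q_i,\overline q_i]$. Clipping does not increase the distance to $x_i$. We obtain a selection $\hat x$ with $\|x_i-\hat x_i\|_2\le\eta\delta$ for each $i$, and so $\mathbb E\|\mathbf X-\hat{\mathbf X}\|\le\eta R$.

Each rounded value has at most $4/\eta$ possibilities. Listing all choices gives at most $(4/\eta)^{nB}$ inputs, which satisfies the stated bound for $C$ large enough. □

## 6 Practical considerations

The constant $K$ given by the proof is far too large for computation, and we report no experiments. For any choice of $B$, $T$ and $\tau$, however, Algorithm 1 yields admissible inputs and hence inner bounds. Theorem 1 also extends to three common modelling situations.

**Uncertain variances.** Let $w_i=\max(|\underline q_i-q_i|,|\overline q_i-q_i|)$. It suffices to assume $\|w_i\|_4\le\delta$, which allows envelopes of Gaussians with uncertain mean and variance.

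To see this, clip both quantile bounds to $q_i\pm\delta/\eta$. Each moves by at most $(w_i-\delta/\eta)_+\le\eta w_i^2/(4\delta)$. Clipping therefore maps selections of either p-box to selections of the other, at $L^2$ cost at most $\eta\delta/4$. Apply Theorem 1 with $R/\eta$ and $\eta^2/2$ in place of $R$ and $\eta$, and clip back. Only $C$ changes.

**Noise added to data.** The input may be $\mathbf X_0+\mathbf X$, where $\mathbf X_0$ is independent of $\mathbf X$ and has any distribution that can be sampled. Its coordinates may be dependent. Our coupling estimates are uniform in the biases, so they hold conditionally on $\mathbf X_0$. In Algorithm 1 and Lemma 5, $\mathbf X_0$ is drawn together with the seeds.

**Other activations.** Suppose $\sigma'$ has bounded variation, as for tanh or GELU, and put $V=|\sigma'(-\infty)|+\mathrm{TV}(\sigma')$. Then $\sigma$ is a locally uniform limit of functions
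$$a+a_0t+\sum_{r\ge1}a_r(t-t_r)_+,\qquad\sum_{r\ge0}|a_r|\le V .$$
Such a function is a block of neurons with incoming weights $\sqrt{|a_r|}$ and outgoing weights $\pm\sqrt{|a_r|}$. Substituting these blocks multiplies $L$ by at most $V^D$. Theorem 2 does not depend on the width, so it passes to the limit. Section 5 otherwise uses only Lipschitz continuity. Theorem 1 thus holds with $V^DL$ in place of $L$.

## 7 Property verification

A linear safety property can be absorbed into the last layer. We therefore take it to be $f(x)\le0$ in every coordinate, with $L$ and $m$ referring to the modified network. Define
$$lb(t)=\inf_{\mathbf X}\mathbb P\big(\max_rf_r(\mathbf X)\le t\big),\qquad ub(t)=\sup_{\mathbf X}\mathbb P\big(\max_rf_r(\mathbf X)\le t\big),$$
over admissible $\mathbf X$. The exact answer to **P2** is $[lb(0),ub(0)]$.

**Theorem 3.** *Under the assumptions of Theorem 1, fix a margin $\rho>0$ and $\varepsilon\in(0,1)$. One can compute $\widehat{lb}$ and $\widehat{ub}$ such that, with probability at least $1-2\beta$,*
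$$lb(-\rho)-2\varepsilon\le\widehat{lb}\le lb(0)\le ub(0)\le\widehat{ub}\le ub(\rho)+2\varepsilon .$$
*The number of passes through the network is bounded in terms of $D$, $m$, $R$, $L/\rho$, $\varepsilon$ and $\beta$ alone.*

*Proof.* Apply Theorem 1 with $\eta=\min(1/2,\varepsilon\rho/(2LR))$, obtaining $N$ inputs. Suppose they form a covering. By Markov's inequality, each admissible output can be coupled with a listed output so that they differ by more than $\rho$ in $\|\cdot\|_\infty$ with probability at most $\varepsilon/2$. Hence
$$\begin{aligned}ub(0)&\le\max_{\hat{\mathbf X}}\mathbb P\big(\max_rf_r(\hat{\mathbf X})\le\rho\big)+\varepsilon/2,\\ lb(0)&\ge\min_{\hat{\mathbf X}}\mathbb P\big(\max_rf_r(\hat{\mathbf X})\le-\rho\big)-\varepsilon/2 .\end{aligned}$$
Estimate these $2N$ probabilities from $\lceil2\varepsilon^{-2}\log(4N/\beta)\rceil$ samples each. By Hoeffding's inequality, all errors are at most $\varepsilon/2$ with probability at least $1-\beta$.

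Let $\widehat{ub}$ be the largest estimate at $\rho$ plus $\varepsilon$, and let $\widehat{lb}$ be the smallest estimate at $-\rho$ minus $\varepsilon$. The displayed bounds give $\widehat{lb}\le lb(0)$ and $ub(0)\le\widehat{ub}$. The outer inequalities hold because the listed inputs are admissible. □

For $m=1$, the *upper mean* is $\overline{\mathbb E}f=\sup_{\mathbf X}\mathbb Ef(\mathbf X)$.

**Corollary 1.** *Under the assumptions of Theorem 1, $\overline{\mathbb E}f$ can be approximated within $2\eta LR$, with probability at least $2/3$, in time $e^{O(KR^2)}$ times a polynomial in the size of $f$. For fixed $D$ and $\eta$, this is polynomial whenever $R^2=O(\log n)$.*

*Proof.* Take $\beta=1/6$. Every admissible input satisfies
$$\operatorname{Var}f(\mathbf X)\le L^2\sum_i\operatorname{Var}X_i\le L^2n(3+\delta)^2\le16L^2R^2n .$$
By Chebyshev's inequality, $\lceil96Nn/\eta^2\rceil$ samples from each of the $N$ listed inputs estimate all their means within $\eta LR$, with probability at least $5/6$. Return the largest estimate. □

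## 8 Lower bounds

The *random-set upper mean* is
$$\mathbb E^*f=\mathbb E\max\big\{f(x):\underline q_i(U_i)\le x_i\le\overline q_i(U_i)\text{ for all }i\big\}\ \ge\ \overline{\mathbb E}f .$$
It corresponds to random-set independence, whereas $\overline{\mathbb E}f$ corresponds to strong independence [9]. A method that encloses the image of every product of focal intervals, as in [14], cannot return less than $\mathbb E^*f$. One might expect this relaxation to be the easier quantity. Item 1 below shows that in our regime it is the harder one.

We use the randomised Gap-ETH [11,17]. It asserts that, for some $c>0$, no randomised $2^{cN}$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a fraction $c$ of the clauses. Lower bounds refer to the usual bit model, and "poly" to the size of the instance.

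**Theorem 4.** *There are constants $L_0,R_0,\eta_0>0$ such that the following hold for scalar networks and additive error $\eta_0R$.*

1. *Approximating $\mathbb E^*f$ is NP-hard for $D=5$, $L\le L_0$ and Gaussian bands with $R=R_0$.*
2. *Under Gap-ETH, $\overline{\mathbb E}f$ cannot be approximated in time $2^{o(R^2)}\mathrm{poly}$, even for $D=2$, $L\le L_0$ and Gaussian bands.*
3. *Under Gap-ETH, $\overline{\mathbb E}f$ cannot be approximated in time $2^{o(4^D)}\mathrm{poly}$, even for $R=1$, $L\le L_0$ and uniform bands.*
4. *Approximating $\overline{\mathbb E}f$ is NP-hard for $D=2$, $R=1$ and uniform bands, if only the Euclidean Lipschitz constant of $f$ is bounded by $L_0$.*

*Items 1, 2 and 4 hold for ReLU networks. Item 3 uses absolute-value activations.*

The proof is in Appendix B. Items 2 and 3 match the form of Corollary 1, whose cost is exponential in $R^2$ and doubly exponential in the depth. Item 4 shows that the product of spectral norms cannot be replaced by the Lipschitz constant. Its proof also shows that approximating **P2** without a margin is NP-hard, even for fixed $D$, $L$ and $R$.

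## 9 Future work

1. *Constants.* We have not optimised the exponent $1/44$ in Theorem 2. Its true value would indicate how many cells are needed in practice.
2. *Unequal radii.* We do not know whether $R$ can be replaced by $(\sum_i\delta_i^2)^{1/2}$ when input $i$ has its own radius $\delta_i$.
3. *Dependence.* The proof of Theorem 2 uses independence within cells. It may extend to sufficiently smooth copulas.

## 10 Conclusions

A network of bounded depth and spectral norm responds to thin independent p-boxes around regular distributions through a fixed number of averages per input. Sampled gradients are enough to explore these averages. Non-parametric propagation, and property verification up to a margin, therefore need a number of network passes governed by the total epistemic radius and not by the dimension. In the same regime, the random-set relaxation of the upper mean remains NP-hard to approximate.

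## A Proofs of lemmas

*Proof (of Lemma 1).* The pair $(A,H)$ is uniform under the graph of $p$. So $A$ is uniform on $I$ given $H$, and $H$ has density $h\mapsto|\{p>h\}|$ on $(0,1)$. This gives $\mathbb E[1/|I|]\le1$.

Condition on $I$ and translate it to $[0,w]$. Then $\phi_I$ is even and $2w$-periodic, and the pair in the statement equals
$$\big(\phi_I(\epsilon A+t),\ \phi_I'(\epsilon A+t)\big).$$
The point $\epsilon A+t$ is uniform modulo $2w$. The pair therefore consists of a uniform point of $I$ and an independent uniform sign. Averaging over $I$ finishes the proof. □

*Proof (of Lemma 2).* We prove three inequalities in one variable and then apply them along a random curve.

*Step 1: one variable.* Let $u$ be continuous and piecewise affine on $[0,1]$. For an interval $P$, let $a_P$ be the mean of $u'$ on $P$, and put $V_P(u)=\int_P(u'-a_P)^2$. Let $\mathcal P_k$ be the subdivision of $[0,1]$ into $16^k$ equal closed intervals. Define
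$$V_k(u)=\sum_{P\in\mathcal P_k}V_P(u),\qquad E_k(u)=\sum_{\substack{P\in\mathcal P_k\\u\text{ has a zero in }P}}\int_Pu'^2 .$$
For $\mu\ge0$ and $\sigma(t)=\max(t,\alpha t)$ with $|\alpha|\le1$, we claim that
$$V_k(\sigma\circ u)\le V_k(u)+E_k(u), \tag{6}$$
$$E_{k+1}(u)\le\tfrac14E_k(u)+4V_k(u), \tag{7}$$
$$\int_0^1u'^2\,\mathbf 1\{|u|\le\mu|u'|\}\le8V_k(u)+32\mu\,16^k\int_0^1u'^2. \tag{8}$$

For (6), on an interval without zeros $\sigma\circ u$ equals $u$ or $\alpha u$. On any other interval, $V_P(\sigma\circ u)\le\int_Pu'^2$.

For the other two, fix $P\in\mathcal P_k$ and write $a=a_P$ and $V=V_P(u)$. Suppose that $|u|\le2\mu|a|$ at two points of $P$ at distance $s$. Cauchy–Schwarz gives $|a|s\le4\mu|a|+\sqrt{sV}$. Multiplying by $|a|$ and using $|a|\sqrt{sV}\le(a^2s+V)/2$, we get
$$a^2s\le8\mu a^2+V. \tag{9}$$

For (7), suppose that $u$ has a zero in $P$. By (9) with $\mu=0$, its zeros in $P$ lie in an interval of length $s$ with $a^2s\le V$. Let $Q$ be the union of the intervals of $\mathcal P_{k+1}$ inside $P$ that contain a zero. Then $|Q|\le s+|P|/8$, so
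$$\int_Qu'^2\le2V+2a^2|Q|\le4V+\tfrac14a^2|P|\le4V+\tfrac14\int_Pu'^2 .$$
Summing over such $P$ gives (7).

For (8), points of $P$ with $|u'|>2|a|$ satisfy $u'^2\le4(u'-a)^2$, and contribute at most $4V$. The other points counted in (8) satisfy $|u'|\le2|a|$ and $|u|\le2\mu|a|$. By (9) they contribute at most $32\mu a^2+4V$. Now use $a^2\le16^k\int_Pu'^2$ and sum over $P$.

*Step 2: a stationary curve.* Take independent seeds for the coordinates of $\mathbf Z$, and independent uniform signs $\epsilon_i$. Put
$$y_i(t)=\phi_{I_i}(A_i+\epsilon_it),\qquad t\in[0,1].$$
For a random vector-valued curve, let $\bar V_k$ and $\bar E_k$ denote the expected sums of $V_k$ and $E_k$ over its coordinates. An affine map whose linear part has norm at most one does not increase $\bar V_k$. This is because the sum over coordinates of $V_P$ is the integral over $P$ of the squared distance from the velocity to its mean.

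We have $|y_i'|=1$ almost everywhere. The probability that $y_i$ turns inside a given $P\in\mathcal P_k$ is at most $\mathbb E[|P|/|I_i|]\le16^{-k}$. If it turns, $V_P(y_i)\le|P|$, and otherwise $V_P(y_i)=0$. Thus $\bar V_k(y)\le16^{-k}n$.

We show by induction on $\ell$ that
$$\bar V_k(z_\ell\circ y)\le17^{\ell-1}2^{-k}n\qquad\text{for all }k\ge0. \tag{10}$$
The case $\ell=1$ follows from the bound on $\bar V_k(y)$. Assume (10) for $\ell$, and put $\Gamma=17^{\ell-1}n$. Since $z_\ell$ is 1-Lipschitz, $\|(z_\ell\circ y)'\|^2\le n$, and so $\bar E_0(z_\ell\circ y)\le16\Gamma$.

Induction on $k$ using (7) now gives $\bar E_k(z_\ell\circ y)\le16\Gamma2^{-k}$, because
$$\tfrac14\cdot16\Gamma2^{-k}+4\Gamma2^{-k}=16\Gamma2^{-(k+1)}.$$
By (6), $\bar V_k(h_\ell\circ y)\le17\Gamma2^{-k}$. Applying the next affine map proves (10) for $\ell+1$.

*Step 3: back to the input distribution.* Put $u_j=z_{\ell,j}\circ y$. By (8) with $\mu=2\lambda$, and by (10),
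$$\mathbb E\sum_j\int_0^1u_j'^2\,\mathbf 1\{|u_j|\le2\lambda|u_j'|\}\le(8\cdot17^{\ell-1}+64)\,2^{-k}n. \tag{11}$$
Fix $t$. By Lemma 1, $y(t)$ has the distribution of $\mathbf Z$, and $y'(t)$ is a vector of independent uniform signs, independent of $y(t)$. Almost surely, $u_j'(t)=\langle g,y'(t)\rangle$ with $g=g_{\ell,j}(y(t))$.

Given $y(t)$, this derivative has second moment $\|g\|^2$. At least $\frac34\|g\|^2$ of it comes from the event $|u_j'(t)|\ge\|g\|/2$. On that event, $|u_j(t)|\le\lambda\|g\|$ implies $|u_j(t)|\le2\lambda|u_j'(t)|$.

The left side of (11) is therefore at least $3/4$ of the expectation in the lemma. Finally, $\frac43(8\cdot17^{\ell-1}+64)\le6\cdot17^\ell$. □

*Proof (of Lemma 3).* Take $a=0$ and $\nu>0$, and let $\tilde x$ be $x$ clipped to $[-t,t]$. Since $(|x|-t)_+\le x^2/(4t)$, we have $\|x-\tilde x\|_2\le\nu^2/(4t)$.

The oscillations of $\tilde x$ on the cells sum to at most $2t$. Its variance on a cell is at most a quarter of the squared oscillation, so $\|\tilde x-\Pi_B\tilde x\|_2\le t/\sqrt B$. As $\mathrm{Id}-\Pi_B$ is an orthogonal projection,
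$$\|x-\Pi_Bx\|_2\le\frac{\nu^2}{4t}+\frac t{\sqrt B}.$$
Choose $t=\nu B^{1/4}/2$. □

*Proof (of Lemma 4).* Let $Z_i=\phi_{I_i}(A_i+\tau\xi_i)$. By Lemma 1, the variables $U_i=F_i(Z_i)$ are independent and uniform. Use them to realise $\mathbf X^\theta$. Both $X_i^\theta$ and $Y_i^\theta$ are then within $\delta$ of $Z_i$.

They are equal unless $A_i$ lies within $\tau|\xi_i|+\delta$ of an endpoint of $I_i$, or within $\tau|\xi_i|$ of one of the $B-1$ points $q_i(c/B)$. The first event has probability at most $2(\tau+\delta)$ by Lemma 1. The second has probability at most $2(B-1)\tau$, because the nominal density is at most one. Hence
$$\mathbb E\|\mathbf X^\theta-\mathbf Y^\theta\|^2\le4\delta^2n\,(2\delta+2B\tau),$$
and the claim follows since $f$ is $L$-Lipschitz. □

*Proof (of Lemma 5).* Take $L=1$, and give $\mathbb R^{n\times B}$ the Euclidean norm. Then $\|G^t\|\le1$, and $\Theta$ has diameter at most $2R\sqrt B$. Clipping is the projection onto $\Theta$, so
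$$\|\theta^{t+1}-\theta^*\|^2\le\|\theta^t-\theta^*\|^2-2\gamma\langle G^t,\theta^*-\theta^t\rangle+\gamma^2 .$$
Summing over $t$ shows that, whatever the random draws,
$$\frac1T\sum_{t=1}^T\langle G^t,\theta^*-\theta^t\rangle\le\frac{4R^2B}{2\gamma T}+\frac\gamma2=\gamma. \tag{12}$$

Write $d(\theta)=\mathbb E\|f(\mathbf Y^{\theta^*})-f(\mathbf Y^\theta)\|_\infty$. For fixed seeds, put $\theta[c]=(\theta_{i,c_i})_i$ and
$$\Psi(\zeta)=f\big((\phi_{I_i}(A_i+\zeta_i))_i\big),\qquad\zeta_s=\tau\xi+(1-s)\theta[c]+s\,\theta^*[c].$$
The map $\Psi$ is Lipschitz, and $\zeta_s$ has a density for every $s$. By Fubini's theorem, almost surely $\Psi$ is differentiable at $\zeta_s$ for almost every $s$. Integrating along the segment gives, with $s$ uniform on $[0,1]$,
$$d(\theta)\le\mathbb E\max_{r\in[m],\ \epsilon=\pm1}\epsilon\,\big\langle\nabla\Psi_r(\zeta_s),(\theta^*-\theta)[c]\big\rangle. \tag{13}$$

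Let $\mathbb P$ be the law of all draws of the algorithm, with an unused uniform variable $s$ added to each step. Define a second law $\mathbb Q$ by making two changes at step $t$:

- After drawing the seeds and $s$, give the Gaussian vector $\xi$ the mean $\big((1-s)\theta^t[c]+s\,\theta^*[c]\big)/\tau$.
- Choose $(r,\epsilon)$ to maximise $\langle G^t,\theta^*-\theta^t\rangle=\epsilon\langle\nabla\Psi_r(\tau\xi),(\theta^*-\theta^t)[c]\rangle$.

Under $\mathbb Q$, by (13), the conditional expectation of $\langle G^t,\theta^*-\theta^t\rangle$ given the past is at least $d(\theta^t)$. By (12), the returned profile satisfies $\mathbb E_{\mathbb Q}\,d(\theta)\le\gamma$. The event $\mathcal E=\{d(\theta)\le2\gamma\}$ therefore has $\mathbb Q(\mathcal E)\ge1/2$.

Each Gaussian mean has norm at most $R/\tau$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le T\Big(\frac{R^2}{2\tau^2}+\log(2m)\Big).$$
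By data processing, $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Together these give $\mathbb P(\mathcal E)\ge\kappa$. □

## B Proof of the lower bounds

Let $\mathrm{MC}$ be the size of a maximum cut of a graph with $N$ vertices and maximum degree at most $d$. There are constants $d$ and $c_0>0$ for which estimating $\mathrm{MC}$ within $c_0N$ is NP-hard [4,19]. The reductions from sparse 3-SAT have linear size, so under Gap-ETH this task has no $2^{o(N)}$-time algorithm. After adding isolated vertices and decreasing $c_0$, we may assume $N=4^k$.

For $a\in\mathbb R^N$, put
$$\chi(a)=N^{-1/2}\sum_{\{r,s\}\text{ an edge}}|a_r-a_s| .$$
This is a network with one hidden layer, whose product of spectral norms is at most $\sqrt{2d}\sqrt{d/2}=d$. By convexity, its maximum on $[0,t]^N$ is $t\,\mathrm{MC}/\sqrt N$, attained at $t$ times the indicator of one side of a maximum cut.

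Each construction below has the form $f=\chi\circ a$. The identity $|y|=y_++(-y)_+$ converts an absolute-value layer into a ReLU layer, and multiplies $L$ by at most two.

*Item 1.* For every $l$, one can construct in polynomial time a $\pm1$ matrix with $l$ columns and $n_l=O(l^2)$ rows, whose uniformly random row has 4-wise independent uniform entries [3]. We may take $n_l$ to be a power of four. Let $H_l$ be this matrix divided by $\sqrt{n_l}$, so that $H_l^\top H_l=\mathrm{Id}$.

The inner product of a random row of the sign matrix with $y\in\mathbb R^l$ has second moment $\|y\|^2$ and fourth moment at most $3\|y\|^4$. By Hölder's inequality its first absolute moment is at least $\|y\|/\sqrt3$. Thus
$$\psi_l(y):=\frac2{\sqrt{n_l}}\sum_i|(H_ly)_i|\ \ge\ \|y\| .$$

Put $b=\sqrt N$, $t=1/b$, $l=Nb$ and $n=n_l$. Use standard Gaussian bands of radius $\delta=R_0/\sqrt n$. Split $y=H_l^\top x$ into $N$ blocks of size $b$, and define
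$$w_r=\big((t-|y_i|)_+\big)_{i\in\text{block }r},\qquad a_r=\big(t-\psi_b(w_r)\big)_+\in[0,t].$$
Then $f=\chi\circ a$ has five hidden layers, $L\le2d$, and $0\le f\le\mathrm{MC}/N$. If every coordinate of block $r$ has $|y_i|\ge t$, then $a_r=t$. If one of them is zero, then $a_r=0$.

The support function of $H_l^\top[-\delta,\delta]^n$ is $R_0\psi_l/2$, so this set contains the ball of radius $R_0/2$. In the maximum defining $\mathbb E^*f$, the vector $y$ can therefore move by up to $R_0/2$, in any direction, from a standard Gaussian starting point.

To obtain $a_r=t$, move each coordinate of the block that has $|y_i|<t$ to $\pm t$. The expected squared displacement is at most $b\cdot t\cdot t^2=t^2$.

To obtain $a_r=0$, move the coordinate of least absolute value to zero. Since $\mathbb P(|y_i|>s)\le e^{-s\sqrt{2/\pi}}$, the expected squared displacement is at most $\pi/b^2=\pi t^2$.

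Realising a fixed maximum cut thus needs an expected squared displacement of at most $\pi Nt^2=\pi$. Markov's inequality gives
$$\Big(1-\frac{4\pi}{R_0^2}\Big)\frac{\mathrm{MC}}N\le\mathbb E^*f\le\frac{\mathrm{MC}}N .$$
Since $\mathrm{MC}/N\le d/2$, it suffices to take $2\pi d/R_0^2\le c_0/2$ and $\eta_0R_0\le c_0/2$.

*Item 2.* Take $N$ blocks of $b$ inputs, where $b$ is any perfect square, and standard Gaussian bands of radius $c_1/\sqrt b$. Then $R=c_1\sqrt N$. Let $y_r$ be the sum of block $r$ divided by $\sqrt b$, and let
$$a_r=(y_r)_+-(y_r-1)_+\in[0,1].$$
Here $D=2$ and $L\le2d$.

Shifting a whole block by $\pm\delta$ gives $y_r\sim N(\pm c_1,1)$. So $a_r$ takes a prescribed value in $\{0,1\}$ except with probability at most $\Phi(1-c_1)$. Hence
$$\mathrm{MC}-dN\Phi(1-c_1)\le\sqrt N\;\overline{\mathbb E}f\le\mathrm{MC}.$$
Choose the constant $c_1\ge1$ with $d\,\Phi(1-c_1)\le c_0/2$, and require $\eta_0c_1\le c_0/2$. An algorithm running in time $2^{o(R^2)}\mathrm{poly}$ would then contradict Gap-ETH. This holds for any $b=2^{o(N)}$, and so also for very thin bands.

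*Item 3.* Take $n=N$ bands of radius $\delta=2^{-k}$ around the uniform distribution on $[0,1]$, so that $R=1$. As in [21], fold each input repeatedly:
$$s_0(x)=|x|,\qquad s_j(x)=|s_{j-1}(x)-2^{1-j}|\quad(1\le j\le k+1).$$
By induction, for $j\ge1$ and $x\in[-2,2]$, $s_j(x)$ is the distance from $x$ to $2^{1-j}+2^{2-j}\mathbb Z$. Thus $s_{k+1}$ takes values in $[0,\delta]$ there, and attains both $0$ and $\delta$ in every interval $[u-\delta,u+\delta]$ with $u\in(0,1)$.

Put $a_r=s_{k+1}(x_r)$. Rounding $U_r$ to the nearest point of $\delta+2\delta\mathbb Z$, or of $2\delta\mathbb Z$, is a selection that fixes $a_r$ at $0$ or at $\delta$ respectively. Therefore $\overline{\mathbb E}f=\mathrm{MC}/N$. The network has $L\le d$ and $D=k+3$, so $N=4^{D-3}$. The claim follows for $\eta_0\le c_0$.

*Item 4.* The restriction of $s_{k+1}$ to $[-2,2]$, extended by constants, is 1-Lipschitz. It is computed by a single layer of $O(\sqrt N)$ ReLU neurons. Substituting this layer in item 3 gives $D=2$, Lipschitz constant at most $d$, and again $\overline{\mathbb E}f=\mathrm{MC}/N$.

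For this last network, the upper probability of $\{f\ge t\}$ is $1$ if $t\le\mathrm{MC}/N$ and $0$ otherwise. Dividing $f$ and $t$ by $L$ leaves the event unchanged. Approximating **P2** without a margin is therefore NP-hard for $D=2$ and $L=R=1$. □
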